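# The Price of Sybilproofness in Wagering Mechanisms

Claude

*Autonomous unpublished manuscript*

Chen et al. [2014] showed that the center of a truthful, sybilproof wagering mechanism can earn a riskless profit from disagreement. With the Brier score this profit is quadratic in the disagreement, whereas a center that knew the beliefs could earn a linear amount. We show that the quadratic rate is unavoidable on average.

Take any anonymous, individually rational, incentive compatible, weakly budget balanced and sybilproof mechanism for a binary event. Take any number of agents, with total wager $W$, whose beliefs lie within $\delta$ of one another. As the beliefs are translated across the unit interval, the center's profit and the agents' expected gains together integrate to at most $20W\delta^2$. We prove an analogous bound for any finite number of outcomes when beliefs are bounded away from the boundary of the simplex. In that setting, if the mean belief has a bounded density and no wager exceeds $W/3$, the Brier no-arbitrage mechanism is optimal up to a constant factor for light-tailed disagreement, and up to a logarithmic factor in general.

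For binary events and weak incentive compatibility we also find a sharp threshold. If sybils need only be deterred for agents holding at most a fraction $\eta$ of the money, linear profit from two equal camps is attainable exactly when $\eta<1/2$.

Additional Key Words and Phrases: Wagering mechanisms; sybilproofness; no arbitrage; gains from trade

## 1. INTRODUCTION

A wagering mechanism collects predictions and wagers from agents who disagree, and settles their bets once the outcome is known. The weighted score wagering mechanisms (WSWMs) of Lambert et al. [2008, 2015] do this truthfully and without subsidy. They are also sybilproof: nobody gains by dividing a wager among several identities. Chen et al. [2014] noticed that WSWMs contain arbitrage. Their no-arbitrage wagering mechanisms (NAWMs) pass this money to the center and can keep the incentive properties.

How much of the available money does this capture? Suppose half of the total wager $W$ belongs to agents with belief $t$ and half to agents with belief $t+\delta$. A center that knew $t$ and $\delta$ could bet against both camps at their own odds and earn $W\delta/2$ in either outcome. The Brier NAWM earns at most $W\delta^2/4$. The agents also gain little, since only a fraction of order $\delta$ of each wager is put at risk. These low stakes are the main criticism of mechanisms built from scoring rules [Freeman et al. 2017].

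One might expect a better design to close the gap in a large market. Truthful double auctions become nearly efficient as they grow, because some traders' reports can set prices for the others [McAfee 1992]. We prove that sybilproofness prevents this. Every crowd of bettors might be two agents in disguise, so the mechanism inherits the limits of trade between two agents.

A mechanism that posts fixed odds does well when the beliefs happen to straddle those odds. We therefore fix how the agents' beliefs differ from one another and average over where they lie. Call a mechanism *admissible* if it is anonymous, weakly budget balanced, individually rational and weakly incentive compatible. We prove four results.

1. For a binary event, every admissible sybilproof mechanism has total gains that integrate to at most $20W\delta^2$ over the translates of any profile of width $\delta$ (Theorem 3.1). For two equal camps, the camps' net stakes integrate to at most $40W\delta$ (Corollary 3.3).
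2. For any number of outcomes and beliefs away from the boundary, the integrated gains are $O(WD^2)$, where $D$ is a measure of dispersion close to the standard deviation. This remains true if sybil attacks may multiply an agent's gain by a constant (Theorem 4.1).
3. In the same setting, suppose the mean belief has a bounded density and no wager exceeds $W/3$. Then the riskless profit of the Brier NAWM is within a constant factor of the expected total gains of every admissible sybilproof mechanism, provided the disagreement has a bounded standardized third absolute moment. Without that proviso the factor is logarithmic (Corollary 4.6).
4. For a binary event and each $\eta<1/2$, an admissible mechanism deters sybils by all agents holding at most $\eta W$, and earns $(1/2-\eta)W\delta$ from two equal camps of such agents (Theorem 5.2). At $\eta=1/2$ the quadratic bound already applies (Corollary 3.3).

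The upper bounds do not depend on the number of agents. They assume neither normality nor continuity, and they cover randomized mechanisms. Proofs of the supporting lemmas not given in the text are in Appendix A.

### 1.1. Other Related Work

Lambert et al. [2008, 2015] characterize WSWMs using exact budget balance, normality and a stronger form of sybilproofness. Chen et al. [2014] ask which mechanisms satisfy their own seven properties. We do not characterize that class, but we bound what any of its members can achieve. The arbitrage collected by NAWMs is closely related to the gain from collusion found by Chun and Shachter [2011].

The closest impossibility result is due to Freeman et al. [2017]: individual rationality, weak incentive compatibility and weak budget balance exclude exact Pareto optimality. That result leaves room for approximate optimality, which their double clinching auction achieves in simulations. The parimutuel consensus mechanism is Pareto optimal but is truthful only in the limit [Freeman and Pennock 2018]. Chen et al. [2019] use lotteries to put entire wagers at risk while leaving expected payoffs unchanged. Our bounds concern expected payoffs, so lotteries do not evade them.

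The limits of trade between two agents are classical [Myerson and Satterthwaite 1983; Hagerty and Rogerson 1987]. Babaioff et al. [2026] study them under weak budget balance. Our two-agent lemmas adapt the envelope arguments of this literature to bets. The main new step transfers them to arbitrarily many agents.

Yokoo et al. [2004] show that false names preclude efficiency in combinatorial auctions. Yokoo et al. [2005] observe that they also break McAfee's auction, and propose a fixed threshold price instead. Pan et al. [2024] use sybilproofness to relate many bidders to two in a single-item auction.

The mechanism of Section 5 borrows from Freeman et al. [2017] the idea of selling shares in the two outcomes separately. Each sale uses the uniform price auction of Dobzinski and Paes Leme [2014]. Zhang et al. [2026] establish sybilproofness for the related clinching auctions.

## 2. PRELIMINARIES

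We use the model of Chen et al. [2014], with any finite number of outcomes.

### 2.1. Wagering Mechanisms

A random variable has $m\ge2$ outcomes. Let $\mathcal P\subset\mathbf R^m$ be the probability simplex, and let $\mathcal P_\rho$ consist of its points with all coordinates at least $\rho$. Inequalities between vectors are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $a^\pm=\max(\pm a,0)$.

Agents are risk neutral, with immutable beliefs and fixed wagers. A *profile* $P$ lists a prediction $p_i\in\mathcal P$ and a wager $w_i>0$ for each agent in a finite set $\mathcal N$. Write $W_T=\sum_{i\in T}w_i$, $W=W_{\mathcal N}$, $\mu_i=w_i/W$ and $\bar p=\sum_i\mu_ip_i$.

A mechanism gives each agent a vector $\Pi_i(P)\in\mathbf R^m$ of net payoffs, with $\Pi_i(P,x)\ge-w_i$ for every outcome $x$. A lone agent receives zero. Payoffs are assumed Borel measurable in the predictions. For a randomized mechanism, $\Pi_i$ is the expectation over its coins. Define
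$$U_i(P)=p_i\cdot\Pi_i(P),\qquad c(P)=-\sum_i\Pi_i(P).$$
These are agent $i$'s expected gain and the center's vector of profits. We omit $P$ when it is clear.

### 2.2. Properties of Wagering Mechanisms

For nonempty $T\subseteq\mathcal N$ and $b\in\mathcal P$, let $P[T\to b]$ be the profile in which $T$ is replaced by one agent, also called $T$, with prediction $b$ and wager $W_T$. We call this *merging $T$ at $b$*.

(a) **Anonymity.** Payoffs do not depend on the agents' labels.

(b) **Weak budget balance.** $c(P)\ge0$. Budget balance is *exact* if $c(P)=0$.

(c) **Individual rationality.** $U_i(P)\ge0$.

(d) **Incentive compatibility.** $b\cdot\Pi_i(P)\le U_i(P[\{i\}\to b])$ for all $b$. It is *strict* if equality requires $b=p_i$.

(e) **Sybilproofness.** For all $P$, $T$ and $b$,
$$\sum_{i\in T}b\cdot\Pi_i(P)\le U_T(P[T\to b]).\tag{1}$$

(f) **Neutrality.** Payoffs do not depend on the outcomes' labels.

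(g) **No arbitrage.** No $\Pi_i(P)$ is both nonnegative and nonzero.

A mechanism is *admissible* if it satisfies (a)–(d). Inequality (1) says that an agent with belief $b$ does at least as well by being honest as by posing as the group $T$. For incentive compatible mechanisms, this is the sybilproofness of Chen et al. [2014].

We use two relaxations. A mechanism is *sybilproof up to a factor* $\lambda\ge1$ if (1) holds with its right side multiplied by $\lambda$. It is *$\eta$-sybilproof* if (1) holds whenever $W_T\le\eta W$.

### 2.3. Gains and Dispersion

The *total gain* at a profile is
$$\Gamma(P)=\sum_iU_i+\bar p\cdot c=\sum_i(p_i-\bar p)\cdot\Pi_i.\tag{2}$$
For an admissible mechanism, all the terms in the middle expression are nonnegative. So $\Gamma$ bounds the agents' expected gains plus the center's guaranteed profit $\min_xc(P,x)$.

The *shape* of a profile consists of its wagers and its deviations $d_i=p_i-\bar p$. Let $\sigma_k=(\sum_i\mu_i\|d_i\|^k)^{1/k}$ and $\sigma=\sigma_2$. The *dispersion* of the shape is the Lorentz norm
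$$D=\int_0^\infty\sqrt{\tau(r)}\,dr,\qquad\text{where }\tau(r)=\sum_{i:\|d_i\|>r}\mu_i.$$

**LEMMA 2.1.** *We have $\sigma\le D\le3\sigma_3$ and $D\le\sigma\big(1+\frac12\sqrt{\ln(W/\min_iw_i)}\big)$.*

## 3. A QUADRATIC BOUND FOR BINARY EVENTS

In this section the outcomes are $0$ and $1$, and a prediction is the probability of outcome $1$. Agent $i$'s *position* is $y_i=\Pi_i(P,1)-\Pi_i(P,0)$. The value of his bet under belief $q$ is the affine function
$$\ell_i^P(q)=U_i+(q-p_i)y_i.$$
The total payoff of any set $T$ lies in $[-W_T,W-W_T]$, so
$$\Big|\sum_{i\in T}y_i\Big|\le W.\tag{3}$$

To see the idea, suppose a crowd with similar beliefs trades heavily. One somewhat more optimistic agent could pose as all the buyers, so he must be offered a good bet under his own name. Someone takes the other side of that bet. One pessimistic agent could pose as all those counterparties, so she too must be offered a good bet. Only two agents now remain, and two agents with similar beliefs cannot trade much on average.

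**THEOREM 3.1.** *Consider an admissible sybilproof mechanism for a binary event. Fix any wagers, any $\delta\in(0,1]$ and any offsets $z_i\in[0,\delta]$. Let $P_t$ be the profile with predictions $t+z_i$. Then*
$$\int_0^{1-\delta}\Gamma(P_t)\,dt\le20W\delta^2.$$

The proof uses the following bound for two agents.

**LEMMA 3.2.** *Fix an admissible mechanism for a binary event and two agents with total wager $W$. Let $U_1(a,b)$ and $U_2(a,b)$ be their expected gains when they predict $a$ and $b$. For every $h\in(0,1]$,*
$$\int_0^{1-h}(U_1+U_2)(a,a+h)\,da\le Wh^2.$$

PROOF OF THEOREM 3.1. Let $\bar z=\sum_i\mu_iz_i$. If numbers $Y_i$ satisfy $\sum_iY_i^+\le K$ and $\sum_iY_i^-\le K$, then
$$\sum_i(z_i-\bar z)Y_i\le(\delta-\bar z)K+\bar zK=\delta K.\tag{4}$$
With (2) and (3), this gives $\Gamma(P_t)\le W\delta$, which settles the case $\delta\ge1/5$. Otherwise let $J=[2\delta,1-3\delta]$. The values of $t$ outside $J$ contribute at most $4W\delta^2$.

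For any list $Z$ of wagers and offsets in $[-2\delta,3\delta]$, let $t+Z$ be the profile obtained by adding $t$ to each offset. Define
$$L_i^Z(q)=\int_J\ell_i^{t+Z}(t+q)\,dt,\qquad q\in[-2\delta,3\delta].$$
These functions are affine. Each is nonnegative at its agent's offset, and their sum is nonpositive. By (1), merging a set $T$ at offset $b$ gives the new agent a value at $b$ of at least $\sum_{i\in T}L_i^Z(b)$. We drop the superscript, so $L_i$ always refers to the current list.

In the original list, let $Y_i$ be the slope of $L_i$ and let $V=\sum_iL_i(2\delta)^+$. Since $L_i(z_i)\ge0$ and $z_i\le\delta$, we have $\delta\sum_iY_i^+\le V$. We claim that $V\le16W\delta^2$, and may assume $V>0$.

*Merging the buyers.* Merge all agents with $L_i(2\delta)>0$ at offset $2\delta$, and call the new agent the optimist. His value at $2\delta$ is at least $V$. The other agents' bets may have changed. As long as one of them has $L_j(2\delta)>0$, merge that agent with the optimist, again at $2\delta$. This never lowers the optimist's value, and it stops after finitely many steps.

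*Merging the rest.* Let $T$ be the set of remaining original agents. Each $j\in T$ has $L_j(2\delta)\le0$, and weak budget balance gives $\sum_{j\in T}L_j(2\delta)\le-V$. In particular, $T$ is nonempty. Since $L_j(z_j)\ge0\ge L_j(2\delta)$, the function $L_j$ is nonincreasing and $L_j(0)\ge0$. Hence
$$L_j(-2\delta)=2L_j(0)-L_j(2\delta)\ge-L_j(2\delta).$$
Merging $T$ at $-2\delta$ therefore creates an agent with value at least $V$. Two agents remain, and their wagers do not depend on $t$. Lemma 3.2 gives
$$V\le\int_JU_1(t-2\delta,t+2\delta)\,dt\le16W\delta^2.$$

Thus $\sum_iY_i^+\le16W\delta$. The mirror argument, merging first at $-\delta$ and then at $3\delta$, gives $\sum_iY_i^-\le16W\delta$. By (2) and (4),
$$\int_J\Gamma(P_t)\,dt=\sum_i(z_i-\bar z)Y_i\le16W\delta^2.\qquad\square$$

Say that the agents form *two equal camps* if a set $A$ has offset $0$, its complement $B$ has offset $\delta$, and $W_A=W_B=W/2$. A camp's *net stake* is the largest total loss its members suffer in either outcome, or zero if they cannot lose in total.

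**COROLLARY 3.3.** *For two equal camps, the bound of Theorem 3.1 holds for every admissible $\frac12$-sybilproof mechanism. Moreover, the sum of the two net stakes integrates over $t\in[0,1-\delta]$ to at most $40W\delta$.*

PROOF. Repeat the proof above with the two functions $L_A=\sum_{i\in A}L_i$ and $L_B=\sum_{i\in B}L_i$. Each is nonnegative at its camp's offset. If $V>0$, exactly one is positive at $2\delta$. Once that camp is merged, the other's function is at most $-V$ there, and we merge it at $-2\delta$. The mirror argument is the same. Only sets of wager $W/2$ are ever merged.

For the second claim, fix $t$ and let $y_A,y_B$ be the camps' total positions. If $y_B<0$, then $B$'s bet has positive value under belief $t$. Since $A$'s bet has nonnegative value there, this contradicts weak budget balance. So $y_B\ge0$, and likewise $y_A\le0$. By individual rationality, a camp's net stake is at most the absolute value of its position. The stakes therefore sum to at most $y_B-y_A=2\Gamma(P_t)/\delta$. $\square$

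## 4. A QUADRATIC BOUND FOR ANY NUMBER OF OUTCOMES

Theorem 3.1 measures disagreement by its range, which one small outlier can inflate. Its proof also relies on every bettor being a buyer or a seller. We now remove both limitations.

Fix a shape, and let $P_t$ have predictions $t+d_i$. For $\rho\in(0,1/m]$, let $\mathcal T_\rho$ be the set of $t\in\mathcal P$ for which all these predictions lie in $\mathcal P_\rho$. Volume is $(m-1)$-dimensional and is normalized so that $\mathcal P$ has volume one.

**THEOREM 4.1.** *Consider an admissible mechanism that is sybilproof up to a factor $\lambda$. For every shape,*
$$\int_{\mathcal T_\rho}\Gamma(P_t)\,dt\le C\lambda^3\,WD^2,\qquad\text{where }C=2^{25}m^6\rho^{-7}.$$
*If the mechanism is exactly budget balanced, the bound holds with $\sigma$ in place of $D$.*

We have not tried to optimize $C$.

### 4.1. Smoothing a Mechanism

Let $\varepsilon=\rho/2$. For $u\in\mathcal P$, put $\phi_u(q)=(1-\varepsilon)q+\varepsilon u$, and let $\phi_uP$ apply this map to every prediction in $P$. With $u$ uniform on $\mathcal P$ and $e_x$ the point mass on $x$, define
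$$\tilde\Pi_i(P,x)=E_u\big[\phi_u(e_x)\cdot\Pi_i(\phi_uP)\big].$$
Since $\phi_u$ is affine, $q\cdot\tilde\Pi_i(P)=E_u[\phi_u(q)\cdot\Pi_i(\phi_uP)]$ for every $q\in\mathcal P$. So $\tilde\Pi$ is a wagering mechanism that inherits admissibility, sybilproofness up to $\lambda$, and exact budget balance if $\Pi$ has it. Its total gain is $\tilde\Gamma(P)=E_u[\Gamma(\phi_uP)]$.

**LEMMA 4.2.** *Let $\kappa=32m^4/\varepsilon^3$. At every two-agent profile with predictions in $\mathcal P_{\varepsilon/2}$,*
$$\tilde U_1+\tilde U_2\le\kappa\min(w_1,w_2)\,\|p_1-p_2\|^2.$$

### 4.2. From Two Agents to Many

Until the proof of Theorem 4.1 we work only with $\tilde\Pi$ and omit the tildes. Note that $\kappa\ge4/\varepsilon^2$.

Consider a profile with predictions in $\mathcal P_{3\varepsilon/4}$. We split each payoff into a fair bet and a nonnegative remainder. By individual rationality, the segment from $-w_i\mathbf 1$ to $\Pi_i$ contains a vector $f_i$ with $p_i\cdot f_i=0$. Let $g_i$ be its orthogonal projection onto the vectors with coordinate sum zero, and put
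$$G_i=\|\Pi_i-f_i\|_1,\qquad G=\|c\|_1+\sum_iG_i.$$
For $q\in\mathcal P$ we have $q\cdot f_i=(q-p_i)\cdot g_i$, so
$$(q-p_i)\cdot g_i\le q\cdot\Pi_i\le(q-p_i)\cdot g_i+G_i.\tag{5}$$
In particular, $U_i\le G_i$ and $\Gamma\le G$.

The vector $f_i+w_i\mathbf1$ is nonnegative and has inner product $w_i$ with $p_i$. Hence
$$\|g_i\|\le\|f_i+w_i\mathbf1\|_1\le2w_i/\varepsilon.\tag{6}$$
Finally, $-\sum_if_i=c+\sum_i(\Pi_i-f_i)$ is nonnegative with coordinate sum $G$. Its inner product with any $o\in\mathcal P_\varepsilon$ gives
$$\varepsilon G\le\sum_i(p_i-o)\cdot g_i\le\sum_i\|p_i-o\|\,\|g_i\|.\tag{7}$$

We first bound one agent's bet by merging everyone else.

**LEMMA 4.3.** *If all predictions lie in $\mathcal P_{3\varepsilon/4}$, then $\|g_i\|\le2\sqrt{\lambda\kappa w_i(G_i+\|c\|_1)}$ for every $i$.*

PROOF. We may assume $g_i\ne0$, so $i$ is not alone. Put $H=G_i+\|c\|_1$. For $0<h\le\varepsilon/4$, the point $a=p_i-hg_i/\|g_i\|$ lies in $\mathcal P_{\varepsilon/2}$. By (5),
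$$\sum_{j\ne i}a\cdot\Pi_j=-a\cdot\Pi_i-a\cdot c\ge h\|g_i\|-H.$$
Merging $\mathcal N\setminus\{i\}$ at $a$ and applying Lemma 4.2 yields $h\|g_i\|\le H+\lambda\kappa w_ih^2$. Letting $h\to0$ shows that $H>0$.

Let $h^*=\sqrt{H/(\lambda\kappa w_i)}$. If $h^*\le\varepsilon/4$, take $h=h^*$. Otherwise the claimed bound equals $2\lambda\kappa w_ih^*>2w_i/\varepsilon$, and (6) applies. $\square$

Summing this bound directly would lose a factor that grows with the number of agents, because $\|c\|_1$ appears in every term. We instead apply it only to agents created by merging. The next proof shows that a large bet by a group either is controlled by those agents, or forces a larger normalized bet among the agents not yet merged. The second case cannot continue forever.

**LEMMA 4.4.** *If all predictions of $P$ lie in $\mathcal P_\varepsilon$, then $\Gamma(P)\le3072\,m^2\lambda^3\kappa\,\varepsilon^{-4}\,WD^2$. Under exact budget balance, $\Gamma(P)\le4\lambda\kappa\,\varepsilon^{-2}\,W\sigma^2$.*

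PROOF. Let $o$ be the mean prediction of $P$. It stays fixed throughout. If $c=0$, then (7), Lemma 4.3 and the Cauchy–Schwarz inequality give
$$\varepsilon G\le2\sqrt{\lambda\kappa}\sum_i\sqrt{w_i}\,\|d_i\|\sqrt{G_i}\le2\sqrt{\lambda\kappa W\sigma^2G}.$$
This proves the second claim.

For the first claim we may assume $D>0$. Set $\Delta=2m\sqrt W D$ and $R=8\lambda\Delta/\varepsilon$. We construct profiles $P^0=P,P^1,\dots$ with predictions in $\mathcal P_{3\varepsilon/4}$. Profile $P^k$ consists of a set $\mathcal O_k$ of original agents and $k$ merged agents. Each merged agent $j$ satisfies $\sqrt{w_j}\,\|p_j-o\|=R$. Let $G^k$ be the value of $G$ at $P^k$. Using the vectors $g_i$ of $P^k$, define
$$\Psi_k=\max_{\emptyset\ne T\subseteq\mathcal O_k}\frac{\|\sum_{i\in T}g_i\|}{\sqrt{W_T}},$$
with $\Psi_k=0$ if $\mathcal O_k$ is empty.

*Bounding $G^k$ by $\Psi_k$.* Take $T\subseteq\mathcal O_k$. For each outcome $x$, split $T$ according to the sign of $g_i(x)$. This gives
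$$\sum_{i\in T}\|g_i\|\le\sum_x\sum_{i\in T}|g_i(x)|\le2m\Psi_k\sqrt{W_T}.$$
Apply this to $T=\{i\in\mathcal O_k:\|p_i-o\|>r\}$, whose wager is at most $W\tau(r)$, and integrate over $r$:
$$\sum_{i\in\mathcal O_k}\|p_i-o\|\,\|g_i\|\le\Delta\Psi_k.\tag{8}$$
In (7), use (8) for the original agents and Lemma 4.3 for the merged ones. Then
$$\varepsilon G^k\le\Delta\Psi_k+2kR\sqrt{\lambda\kappa G^k}\le\Delta\Psi_k+\frac{\varepsilon G^k}2+\frac{2\lambda\kappa k^2R^2}\varepsilon,$$
and so
$$G^k\le\frac{2\Delta\Psi_k}\varepsilon+\frac{4\lambda\kappa k^2R^2}{\varepsilon^2}.\tag{9}$$

*Bounding $\Psi_k$ by $G^{k+1}$.* Stop the construction if $\Psi_k\le2\kappa R$. Otherwise let $T$ attain $\Psi_k$, write $g_T=\sum_{i\in T}g_i$, and set
$$b=o+\frac R{\sqrt{W_T}}\,\frac{g_T}{\|g_T\|},\qquad P^{k+1}=P^k[T\to b].$$
By (6), $2\sqrt{W_T}/\varepsilon\ge\Psi_k>8R/\varepsilon^2$. Thus $R/\sqrt{W_T}<\varepsilon/4$ and $b\in\mathcal P_{3\varepsilon/4}$, as required. By (5) and (8),
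$$\sum_{i\in T}b\cdot\Pi_i(P^k)\ge(b-o)\cdot g_T-\Delta\Psi_k=(R-\Delta)\Psi_k\ge R\Psi_k/2.$$
The left side is at most $\lambda U_T(P^{k+1})\le\lambda G^{k+1}$. Substituting (9) gives
$$\Psi_k\le\frac12\Psi_{k+1}+\frac{8\lambda^2\kappa R}{\varepsilon^2}(k+1)^2.\tag{10}$$

*Solving the recurrence.* The sets $\mathcal O_k$ shrink strictly, so the construction stops. At the last index $k$, the value $\Psi_k\le2\kappa R$ is at most the second term of (10). Therefore
$$\Psi_0\le\frac{8\lambda^2\kappa R}{\varepsilon^2}\sum_{k\ge0}\frac{(k+1)^2}{2^k}=\frac{96\lambda^2\kappa R}{\varepsilon^2}.$$
By (7) and (8), $\Gamma(P)\le G^0\le\Delta\Psi_0/\varepsilon\le768\lambda^3\kappa\Delta^2/\varepsilon^4$. $\square$

PROOF OF THEOREM 4.1. For a vector $v$ with coordinate sum $1-\varepsilon$, let $Q_v$ have predictions $(v+d_i)/(1-\varepsilon)$. Let $\mathcal V$ be the set of $v$ for which all of these lie in $\mathcal P_\varepsilon$. Then $\mathcal V\subseteq(1-\varepsilon)\mathcal P$, so its volume is at most one.

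For $v\in\mathcal V$ and $u\in\mathcal P$ we have $\phi_uQ_v=P_{v+\varepsilon u}$. If $t\in\mathcal T_\rho$, then $t-\varepsilon u\in\mathcal V$, because $\rho=2\varepsilon$. Since $\Gamma\ge0$, changing variables for each $u$ and averaging gives
$$\int_{\mathcal T_\rho}\Gamma(P_t)\,dt\le E_u\int_{\mathcal V}\Gamma(\phi_uQ_v)\,dv=\int_{\mathcal V}\tilde\Gamma(Q_v)\,dv.$$
The deviations of $Q_v$ are $d_i/(1-\varepsilon)$, and $(1-\varepsilon)^{-2}\le16/9$. Both claims now follow from Lemma 4.4, since $3072\cdot32\cdot2^7\cdot16/9<2^{25}$. $\square$

### 4.3. Near Optimality of the Brier NAWM

Let $s_x(p)=1-\frac12\|p-e_x\|^2$, and let $\bar p_{-i}$ be the wager-weighted mean of the predictions other than $i$'s. The Brier NAWM pays
$$\Pi_i^{\mathrm{NA}}(P,x)=w_i(1-\mu_i)\big[s_x(p_i)-s_x(\bar p_{-i})\big].$$
Chen et al. [2014] introduced this mechanism and proved its properties for $m=2$. Their argument carries over to any $m$.

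**LEMMA 4.5.** *The Brier NAWM satisfies (a)–(g), with strict incentive compatibility. Its total gain is $W\sigma^2$, and in every outcome the center earns*
$$\frac12\sum_iw_i\|d_i\|^2\,\frac{1-2\mu_i}{1-\mu_i}.$$
*This is at least $W\sigma^2/4$ if no wager exceeds $W/3$.*

Combining Theorem 4.1 with Lemmas 2.1 and 4.5 gives the following.

**COROLLARY 4.6.** *Fix a shape with $\sigma>0$ and no wager above $W/3$. Draw the mean belief $t$ from a distribution on $\mathcal T_\rho$ with density at most $K$. The expected total gain of any admissible sybilproof mechanism is at most*
$$4KC\,\min\Big\{9(\sigma_3/\sigma)^2,\ \Big(1+\tfrac12\sqrt{\ln(W/\min_iw_i)}\Big)^2\Big\}$$
*times the riskless profit of the Brier NAWM.*

The competing mechanism may be designed with knowledge of the shape and of the distribution of $t$. The Brier NAWM uses neither. For two equal camps betting on a binary event, Theorem 3.1 gives a much better constant. The Brier NAWM's profit tends to $W\delta^2/4$ as individual shares vanish, so for uniform $t$ the factor tends to $80/(1-\delta)$.

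## 5. SYBILPROOFNESS AGAINST MINORITIES

Corollary 3.3 needs sybilproofness for agents who hold half of the money. We now show that one half is the exact threshold. Throughout this section the event is binary.

### 5.1. A One-Sided Auction

We sell $M>0$ divisible shares to bidders with values $v_i\in[0,1]$ and budgets $w_i$. The *clearing price* is
$$\pi=\min\Big\{r\in[0,1]:\sum_{j:v_j>r}w_j\le Mr\Big\}.$$
Let $\pi_{-i}\le\pi$ be the clearing price without bidder $i$.

A bidder with $v_i>\pi$ receives $q_i=w_i/\pi$ shares, and one with $v_i<\pi$ receives none. Bidders with $v_i=\pi$ divide the remaining shares in proportion to their budgets.

For $r>0$, let the *demand* $Q_j(r)$ be $w_j/r$ if $v_j>r$, and zero otherwise. For a set $T$ of bidders, define the supply left to $T$ and the cost of buying $q$ shares from it:
$$S_T(r)=\Big(M-\sum_{j\notin T}Q_j(r)\Big)^+,\qquad C_T(q)=\int_0^1(q-S_T(r))^+\,dr.$$
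Bidder $i$ pays $C_{\{i\}}(q_i)$.

**LEMMA 5.1.** *The auction sells exactly $M$ shares, and*
$$\pi_{-i}\,q_i\le C_{\{i\}}(q_i)\le\pi q_i\le\min(w_i,\,v_iq_i).$$
*No bidder can increase his value minus payment by misreporting, or by dividing his budget among identities with arbitrary reports.*

### 5.2. The Paired Auction Mechanism

Fix $0<\eta<1/2$ and $0<\theta\le1-2\eta$. If some wager exceeds $\eta W$, all net payoffs are zero. Otherwise run the auction twice, each time with $M=\theta W$ and budgets $w_i$. Auction $x$ sells shares that pay one unit in outcome $x$. Agent $i$'s value is $p_i$ in auction $1$ and $1-p_i$ in auction $0$. His net payoff in outcome $x$ is his number $q_i^x$ of shares from auction $x$, minus both of his payments.

**THEOREM 5.2.** *The paired auction mechanism is admissible, neutral and $\eta$-sybilproof. It has no arbitrage at profiles with predictions in $(0,1)$. At every profile with no wager above $\eta W$, the following hold.*

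1. *Let $a<b$. If the agents predicting at most $a$ and those predicting at least $b$ each wager at least $(\theta+\eta)W$ in total, the center earns at least $\theta W(b-a)$ in both outcomes.*
2. *If the predictions are distinct, the agents' worst-case losses sum to at least $(\theta-2\eta)W$.*

PROOF. Anonymity and neutrality are immediate. In outcome $x$, an agent's shares cover his payment in auction $x$, and his other payment is at most $w_i$. So he never loses more than his wager.

An agent's expected payoff is the sum of his utilities in the two auctions. Lemma 5.1 therefore gives individual rationality and incentive compatibility. Dividing a wager of at most $\eta W$ changes neither $M$ nor whether the auctions run. So the lemma also gives $\eta$-sybilproofness.

For the remaining claims, assume the auctions run. We show that
$$\pi^1_{-i}+\pi^0_{-j}\ge1\qquad\text{for all }i,j,\tag{11}$$
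where superscripts name the auction. If (11) fails, every agent $k$ has $p_k>\pi^1_{-i}$ or $1-p_k>\pi^0_{-j}$. The definition of the clearing price then gives
$$W-w_i-w_j\le M(\pi^1_{-i}+\pi^0_{-j})<M\le(1-2\eta)W.$$
This contradicts $w_i,w_j\le\eta W$.

The center collects at least $M(\min_i\pi^1_{-i}+\min_j\pi^0_{-j})\ge M$ and pays out exactly $M$. This proves weak budget balance.

If all predictions lie in $(0,1)$, then $\pi^1_{-i}$ and $\pi^0_{-i}$ are positive. By (11), agent $i$ pays at least $\min(q_i^0,q_i^1)$, and strictly more if $q_i^0\ne q_i^1$. So he either loses in one outcome or gains in neither, which excludes arbitrage.

For claim 1, remove any one agent. Those predicting at least $b$ still wager at least $M$, so $\pi^1_{-i}\ge b$ for all $i$. Likewise $\pi^0_{-j}\ge1-a$ for all $j$. The profit is therefore at least $M(b-a)$.

For claim 2, an agent who buys in both auctions has $\pi^1\le p_i\le1-\pi^0$. By (11) this forces $p_i=\pi^1$. So there is at most one such agent. He pays at most $2\eta W$, and by (11) his worst-case loss is nonnegative. Every other agent loses his whole payment in one outcome, and all payments total at least $M$. $\square$

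With $\theta=1/2-\eta$, the center earns at least $(1/2-\eta)W\delta$ from two equal camps whose members each wager at most $\eta W$. This holds at every location, and the mechanism does not need to know $\delta$. For $\eta\ge1/2$, Corollary 3.3 rules out any guarantee linear in $\delta$. With $\theta=1-2\eta$ and distinct predictions, agents who each wager at most $\eta W$ put at least a fraction $1-4\eta$ of all the money at stake.

The mechanism is only weakly incentive compatible. Mixing in a small multiple of the Brier NAWM makes it strictly so, and preserves admissibility, neutrality and $\eta$-sybilproofness. We do not claim that the mixture is free of arbitrage.

## 6. CONCLUSION

Small gains are a consequence of the axioms and not just of the use of scoring rules. On average over the location of beliefs, every admissible sybilproof mechanism is limited to gains quadratic in the disagreement. Under the conditions of Corollary 4.6, the arbitrage identified by Chen et al. [2014] is, up to the stated factor, all the value that such a mechanism can create. For binary events the limit disappears if no agent can hold more than a fixed fraction below one half of the money.

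Three questions remain open. We do not know the best constant in Theorem 3.1. We do not know whether $D$ can be replaced by $\sigma$ under weak budget balance, which would remove the logarithm from Corollary 4.6. We also do not know whether the linear profit of Theorem 5.2 is compatible with strict incentive compatibility and no arbitrage together.

## A. MISSING PROOFS

### A.1. Missing Proofs in Section 2

PROOF OF LEMMA 2.1. Write $\|d_i\|=\int_0^\infty\mathbf1[\|d_i\|>r]\,dr$. Minkowski's inequality gives $\sigma\le D$. Markov's inequality gives $\tau(r)\le\min\{1,(\sigma_3/r)^3\}$, and integrating the square root gives $D\le3\sigma_3$.

For the last bound, assume $\sigma>0$ and let $\mu=\min_i\mu_i$. Then $\tau(r)=0$ for $r\ge\sigma/\sqrt\mu$, and $\int_0^\infty r\tau(r)\,dr=\sigma^2/2$. By the Cauchy–Schwarz inequality,
$$D\le\sigma+\Big(\frac{\sigma^2}2\Big)^{1/2}\Big(\int_\sigma^{\sigma/\sqrt\mu}\frac{dr}r\Big)^{1/2}=\sigma+\frac\sigma2\sqrt{\ln(1/\mu)}.\qquad\square$$

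### A.2. Missing Proofs in Section 3

PROOF OF LEMMA 3.2. By incentive compatibility, $U_i$ is convex in agent $i$'s own prediction, with subgradient $y_i$. By (3) it is Lipschitz in that prediction, so its increments are integrals of $y_i$. Weak budget balance at predictions $(a,b)$ says that
$$U_1+U_2\le(b-q)y_2-(q-a)y_1\qquad\text{for all }q\in[0,1].\tag{12}$$
Let $F(h)$ be the integral in the lemma, and put
$$A(h)=U_2(0,h)+U_1(1-h,1),\qquad B(h)=U_1(0,h)+U_2(1-h,1).$$
Then
$$F(h)+\int_0^hB(r)\,dr=\int_0^1U_2(a,\min\{a+h,1\})\,da+\int_0^1U_1(\max\{b-h,0\},b)\,db.$$
By Fubini's theorem, the right side is a constant plus $\int_0^h\int_0^{1-r}(y_2-y_1)(a,a+r)\,da\,dr$. So $F$ is Lipschitz. Taking $q=(a+b)/2$ in (12) gives, for almost every $h$,
$$F'(h)+B(h)\ge2F(h)/h.$$

Next apply (12) at $(0,h)$ with $q=0$, and at $(1-h,1)$ with $q=1$. Adding the two gives $A(h)+B(h)\le hA'(h)$ almost everywhere. Hence
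$$\Big(\frac{F(h)}{h^2}+\frac{A(h)}h\Big)'\ge-\frac{B(h)}{h^2}+\frac{B(h)}{h^2}=0.$$
Since $A\ge0$ and $F(1)=0$, we get $F(h)/h^2\le A(1)=(U_1+U_2)(0,1)$. Neither agent can win more than the other's wager, so this is at most $W$. $\square$

### A.3. Missing Proofs in Section 4

PROOF OF LEMMA 4.2. Here $U_i(q,q')$ refers to the original mechanism at predictions $q,q'$. Let $w=\min(w_1,w_2)$. We first show that
$$(U_1+U_2)(q,q')\le4w/\varepsilon\qquad\text{for }q,q'\in\mathcal P_{\varepsilon/4}.\tag{13}$$
By symmetry, assume for this step that $w=w_1$. Then $\Pi_2\le-\Pi_1\le w\mathbf1$, so $U_2\le w$. Also $q'\cdot\Pi_1\le-U_2\le0$. Every coordinate of the nonnegative vector $\Pi_1+w\mathbf1$ is therefore at most $4w/\varepsilon$. Thus $U_1\le4w/\varepsilon-w$, which proves (13).

If $p_1=p_2$, the lemma follows from weak budget balance. Otherwise put
$$v=\frac{p_2-p_1}{\|p_2-p_1\|},\qquad h=(1-\varepsilon)\|p_2-p_1\|,\qquad K=(1-\varepsilon)p_1+\varepsilon\mathcal P,\qquad H=\frac\varepsilon{2m^2}.$$
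Then $\tilde U_1+\tilde U_2$ is the average of $(U_1+U_2)(q,q+hv)$ over $q\in K$. Since $\varepsilon\le1/4$, both $K$ and $K+hv$ lie in $\mathcal P_{3\varepsilon/8}$. It suffices to bound this average by $(8w/\varepsilon)(h/H)^2=\kappa wh^2$. If $h\ge H$, this follows from (13). So assume $h<H$.

For $0<r\le H$, let $K_r^\pm=K\pm[0,r]v$. These sets increase with $r$, lie in $\mathcal P_{\varepsilon/4}$, and satisfy $K_r^+=K_r^-+rv$. Define
$$F(r)=\int_{K_r^-}(U_1+U_2)(q,q+rv)\,dq=\int_{K_r^+}U_1(q-rv,q)\,dq+\int_{K_r^-}U_2(q,q+rv)\,dq.$$
Let $r<r'\le H$. In the last expression for $F(r')$, shrink the domains to $K_r^\pm$, using $U_i\ge0$. Then apply incentive compatibility to each integrand. This gives
$$F(r')\ge F(r)+(r'-r)\int_{K_r^-}v\cdot(\Pi_2-\Pi_1)(q,q+rv)\,dq.$$
Weak budget balance, evaluated at the belief $q+rv/2$, gives $v\cdot(\Pi_2-\Pi_1)\ge2(U_1+U_2)/r$. Hence $F(r')\ge(2r'/r-1)F(r)$.

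Apply this along a geometric progression of $k$ steps from $h$ to $H$. As $k\to\infty$, the factor $(2(H/h)^{1/k}-1)^k$ tends to $(H/h)^2$. Therefore $F(h)\le(h/H)^2F(H)$.

Every point $q$ of $K_H^-$ satisfies $q\ge(1-\varepsilon)p_1-H\mathbf1$. So $K_H^-$ lies in a translate of $(\varepsilon+mH)\mathcal P$, and
$$\operatorname{vol}K_H^-\le\Big(1+\frac1{2m}\Big)^{m-1}\operatorname{vol}K\le2\operatorname{vol}K.$$
By (13), $F(H)\le(8w/\varepsilon)\operatorname{vol}K$. Since $K\subseteq K_h^-$, the average over $K$ is at most $F(h)/\operatorname{vol}K\le(8w/\varepsilon)(h/H)^2$. $\square$

PROOF OF LEMMA 4.5. The Brier score is strictly proper, symmetric in the outcomes, and takes values in $[0,1]$. This gives the wager constraint, (a), (c), strict (d) and (f). If $p_i=\bar p_{-i}$, agent $i$'s payoff is zero. Otherwise its expectation under $\bar p_{-i}$ is negative. This gives (g).

Each $s_x$ is concave, so $\Pi_i^{\mathrm{NA}}(P,x)$ is at most the WSWM payoff $w_i[s_x(p_i)-\sum_j\mu_js_x(p_j)]$. The latter payoffs sum to zero, which gives (b), and also (1) for $T=\mathcal N$.

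For $T\ne\mathcal N$, merge the agents outside $T$ at their mean prediction $a$. This does not change the payoffs of $T$. Comparing with the WSWM at the new profile gives
$$\sum_{i\in T}\Pi_i^{\mathrm{NA}}(P,x)\le\frac{W-W_T}W\sum_{i\in T}w_i\big[s_x(p_i)-s_x(a)\big].$$
By properness, the expectation of the right side under $b$ is at most $U_T(P[T\to b])$. This proves (e).

Finally, $\bar p_{-i}=\bar p-\mu_id_i/(1-\mu_i)$. Expanding the squares gives
$$\Pi_i^{\mathrm{NA}}(P,x)=w_id_i\cdot(e_x-\bar p)-\frac12w_i\|d_i\|^2\,\frac{1-2\mu_i}{1-\mu_i}.$$
Since $\sum_iw_id_i=0$, summing over $i$ gives the center's profit. Since the coordinates of $d_i$ sum to zero, $d_i\cdot\Pi_i^{\mathrm{NA}}=w_i\|d_i\|^2$. By (2), $\Gamma=W\sigma^2$. $\square$

### A.4. Missing Proofs in Section 5

PROOF OF LEMMA 5.1. The definition of $\pi$ gives
$$\sum_{j:v_j>\pi}w_j\le M\pi\le\sum_{j:v_j\ge\pi}w_j.$$
Also, $\pi=0$ only if all values are zero. So the allocation is well defined, sells $M$ shares, and satisfies $\pi q_i\le\min(w_i,v_iq_i)$.

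We have $q_j\le Q_j(r)$ for $r<\pi$ and $q_j\ge Q_j(r)$ for $r>\pi$. With $q_T=\sum_{i\in T}q_i$, it follows that $S_T(r)\le q_T$ for $r<\pi$ and $S_T(r)\ge q_T$ for $r>\pi$. Therefore
$$C_T(q_T)=\pi q_T-\int_0^\pi S_T(r)\,dr,\tag{14}$$
and $\pi$ is a subgradient of the convex function $C_T$ at $q_T$. Equation (14) gives the upper bound on payments. The lower bound holds because $S_{\{i\}}(r)=0$ for $r<\pi_{-i}$.

For $0<r<\pi$, the excess demand $Z=\sum_jQ_j(r)-M$ is positive. Hence
$$\sum_{i\in T}S_{\{i\}}(r)=\sum_{i\in T}(Q_i(r)-Z)^+\le\Big(\sum_{i\in T}Q_i(r)-Z\Big)^+=S_T(r).$$
By (14), the members of $T$ pay at least $C_T(q_T)$ in total.

Now suppose that $T$ is controlled by one bidder with value $v$ and budget $W_T$. Let $\pi^*$ and $q^*$ be the price and his allocation when he bids honestly under one identity. He then pays $C_T(q^*)$, and $\pi^*$ is a subgradient of $C_T$ at $q^*$. His gain from deviating is at most
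$$\big(vq_T-C_T(q_T)\big)-\big(vq^*-C_T(q^*)\big)\le(v-\pi^*)(q_T-q^*).$$
If $v=\pi^*$, this is zero. If $v<\pi^*$, then $q^*=0$ and it is nonpositive. If $v>\pi^*$, then $\pi^*q^*=W_T$. In this case $q_T>q^*$ would force $\pi\ge\pi^*$, by monotonicity of subgradients, and so $\pi q_T>W_T$. That contradicts $\pi q_i\le w_i$. Thus $q_T\le q^*$, and the gain is again nonpositive. $\square$
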